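\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\ic}{\mathbin{\square}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily A Nonlinear Foster Theorem for Nested Sums and Infimal
Convolutions, with Applications to Image Recovery and Geometric Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
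\maketitle

\begin{abstract}
\noindent
The splitting algorithm of Becker and Combettes handles penalties which are
sums of infimal convolutions. We ask what is gained by nesting these two
operations more deeply. For expressions assembled from convex functions of two
seminorms, we prove that an inequality valid in dimension one is valid in every
vector space after a dilation by $12$, whatever the depth. Consequently, every
expression in powers of two seminorms is equivalent, with an absolute constant,
to a single sum of infimal convolutions. These properties characterize the two
operations: both are lost when any other parallel composition with scalar
coefficients is adjoined. As applications, we reduce nested total variation
models to logarithmically many terms, and we identify the arithmetic-harmonic
mean of two norms with a real interpolation norm, up to an absolute constant.
\end{abstract}

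{\bfseries Keywords} Foster form, geometric mean, infimal convolution,
$K$-functional, parallel composition, series-parallel network, total variation

{\bfseries Mathematics Subject Classifications (2020)}
Primary 52A41; Secondary 46B70, 90C25, 94C05.

\section{Introduction}

Let $g$ and $h$ be convex penalties on a real vector space. They can be merged
by addition or by the infimal convolution
\begin{equation}
g\ic h\colon x\mapsto\inf_y\big(g(y)+h(x-y)\big),
\end{equation}
which was applied in \cite{Cham97} to first- and second-order total variations.
Becker and Combettes \cite{Beck14} devised a fully split algorithm for
penalties of the type $\sum_k(g_k\circ L_k)\ic(h_k\circ M_k)$. In terms of two
given linearly composed penalties $g$ and $h$, their format covers the models
\begin{equation}
\label{e:foster}
\alpha_0g+\beta_0h+\sum_{k=1}^r(\alpha_kg)\ic(\beta_kh).
\end{equation}
Nothing prevents one from going on: two such sums can be convolved, the results
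added, and so forth. One may also bring in the parallel composition of
\cite{Beck14}. Does this produce penalties which \eqref{e:foster} cannot imitate?

For positive definite quadratic forms on $\RR^N$, nesting brings nothing new.
Simultaneous diagonalization reduces the matter to dimension one, where Foster's
theorem \cite{Fost24} turns any network of two kinds of elements into
\eqref{e:foster}; see \cite{Ande69,Kubo80} for the operator theory. For other
penalties there is no diagonalization, and identities valid on the line break
down in the plane (Remark~\ref{r:1}). The closest results that we know of belong
to interpolation theory. The equivalence of the $K$- and $J$-methods
\cite{Berg76,Jans81}, in the strong form supplied by $K$-divisibility
\cite{Brud91,Cwik84,Cwik90}, compares an infimal convolution of sums with a sum
of infimal convolutions. Each such exchange costs a constant factor, so that
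flattening an expression level by level leads to a bound which is exponential in
its depth. We seek bounds that do not depend on the expression.

\begin{definition}
A \emph{couple} $(X,\rho_0,\rho_1)$ is a real vector space with two seminorms.
A \emph{leaf} is a symbol $\varphi\circ\rho_0$ or $\varphi\circ\rho_1$, where
$\varphi\colon\RP\to[0,+\infty]$ is convex, vanishes at $0$, and is finite at
some other point. A \emph{formula} $E$ is a finite expression built from leaves,
each with its own $\varphi$, by means of $+$ and $\ic$. On every couple it
defines an even convex function, also denoted by $E$. The \emph{profile}
$\omega_E(s,t)$, for $s>0$ and $t>0$, is the value $E(1)$ in the couple
$(\RR,s|\cdot|,t|\cdot|)$.
\end{definition}

\begin{problem}
\label{prob:1}
Does the profile of a formula determine its values on all couples, up to a
dilation by an absolute constant? If the leaves are multiples of $g=\rho_0^p$
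and $h=\rho_1^q$, is the formula equivalent in this sense to one of the form
\eqref{e:foster}? Which further operations can be allowed?
\end{problem}

After the preliminaries of Section~\ref{sec:2}, we answer the first question in
Section~\ref{sec:3}: $\omega_E\leq\omega_F$ implies $E\leq F(12\,\cdot)$ on
every couple. Section~\ref{sec:4} gives a positive answer to the second one.
In Section~\ref{sec:5} we settle the third for parallel compositions with scalar
coefficients: either such an operation is already expressible by $+$ and $\ic$,
or it destroys both results. Applications to total variation and to geometric
means of norms appear in Section~\ref{sec:6}.

\section{Notation and preliminary results}
\label{sec:2}

\subsection{Notation and definitions}

A couple is \emph{normed} if $X$ is finite-dimensional and $\rho_0$ and $\rho_1$
are norms. For $\lambda>0$, Peetre's functional
$K(\lambda,\cdot)=\rho_0\ic(\lambda\rho_1)$ is the largest seminorm majorized by
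$\rho_0$ and $\lambda\rho_1$. We denote by $\mathcal C$ the cone of nonnegative
concave functions on $\RPP$. If $f\in\mathcal C$, then $f(\lambda)$ is
nondecreasing and $f(\lambda)/\lambda$ is nonincreasing. Note that
$K(\cdot,x)\in\mathcal C$.

Let $E$ be a formula, with leaves $(\varphi_e\circ\rho_e)_{e\in\Lambda}$, repeated
occurrences being counted separately. Each $\varphi_e$ is nondecreasing,
superadditive, and continuous on $\left[0,\sup\operatorname{dom}\varphi_e\right[$.
We write $[s,t]_e=s$ if the leaf $e$ involves $\rho_0$, and $[s,t]_e=t$ if it
involves $\rho_1$. For $c>0$, the functions $cE$ and $E(c\,\cdot)$ are again
given by formulas, and $cE\leq E(c\,\cdot)$ if $c\geq1$.

Given $x\in X$ and $\ell\in\RP^\Lambda$, we define recursively a set
$Z_E(x)\subset X^\Lambda$ and a function $d_{E,\ell}\in\mathcal C$ as follows,
where $\ell$ is restricted to the relevant leaves.
\begin{equation}
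\begin{array}{c|c|c}
E&Z_E(x)&d_{E,\ell}\\ \hline
\text{a leaf }e&\{x\}&\lambda\mapsto[1,\lambda]_e\,\ell_e\\
E_1+E_2&Z_{E_1}(x)\times Z_{E_2}(x)&\min\{d_{E_1,\ell},d_{E_2,\ell}\}\\
E_1\ic E_2&\bigcup_{y\in X}Z_{E_1}(y)\times Z_{E_2}(x-y)&
d_{E_1,\ell}+d_{E_2,\ell}
\end{array}
\end{equation}
For a real number $w$, the set $Z_E(w)\subset\RR^\Lambda$ refers to $X=\RR$.
The function $d_{E,\ell}$ is nondecreasing and positively homogeneous with
respect to $\ell$. Induction on $E$ shows that $Z_E(cx)=cZ_E(x)$ for $c\neq0$,
that
\begin{equation}
\label{e:value}
E(x)=\inf_{z\in Z_E(x)}\sum_{e\in\Lambda}\varphi_e\big(\rho_e(z_e)\big),
\end{equation}
and that, for finite families of reals $w_i$ and of vectors $u_i\in X$,
\begin{equation}
\label{e:lin}
(\forall i)\;\;\psi^i\in Z_E(w_i)\quad\Rightarrow\quad
\Big(\sum_i\psi^i_eu_i\Big)_{e\in\Lambda}\in Z_E\Big(\sum_iw_iu_i\Big).
\end{equation}
Likewise, the subadditivity of $K(\lambda,\cdot)$ gives by induction
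\begin{equation}
\label{e:Kd}
\big[\,z\in Z_E(x)\;\text{ and }\;(\forall e\in\Lambda)\;\rho_e(z_e)\leq\ell_e\,\big]
\quad\Rightarrow\quad K(\cdot,x)\leq d_{E,\ell}.
\end{equation}

\begin{lemma}
\label{l:red}
Let $E$ and $F$ be formulas and let $0<c<c'$. If $E\leq F(c\,\cdot)$ on every
normed couple, then $E\leq F(c'\,\cdot)$ on every couple.
\end{lemma}
\begin{proof}
Take $z\in Z_F(x)$ such that $\sum_e\varphi_e(c'\rho_e(z_e))<+\infty$, the sum
running over the leaves of $F$. Let $Y$ be a finite-dimensional subspace
containing $x$ and all the vectors that occur in the recursive construction of
$z$, and let $\|\cdot\|$ be a norm on $Y$. Passing to the normed couple
$(Y,\rho_0+\varepsilon\|\cdot\|,\rho_1+\varepsilon\|\cdot\|)$ can only increase
$E(x)$. Hence $E(x)\leq\sum_e\varphi_e(c\rho_e(z_e)+c\varepsilon\|z_e\|)$. Since
$\varphi_e$ is continuous at $c\rho_e(z_e)$, letting $\varepsilon\downarrow0$
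yields $E(x)\leq\sum_e\varphi_e(c'\rho_e(z_e))$. We conclude by \eqref{e:value}.
\end{proof}

\subsection{Concave functions}

For a finitely supported nonnegative measure $\mu$ on $\RPP$, set
$\widehat\mu(\lambda)=\int\min\{\tau,\lambda\}\,d\mu(\tau)$. The functions
$\widehat\mu$ are exactly the members of $\mathcal C$ which have finitely many
affine pieces, tend to $0$ at $0$, and are eventually constant. In particular,
their class is stable under minima. Interpolating linearly from the origin, we
see that
\begin{equation}
\label{e:interp}
\text{for $f\in\mathcal C$ and a finite set $T\subset\RPP$, some
$\widehat\nu\leq f$ agrees with $f$ on $T$.}
\end{equation}
Since $\int\widehat\nu\,d\mu=\int\widehat\mu\,d\nu$, it follows that
\begin{equation}
\label{e:order}
\widehat{\mu}\leq\widehat{\mu'}\quad\Rightarrow\quad
(\forall f\in\mathcal C)\;\;\int f\,d\mu\leq\int f\,d\mu'.
\end{equation}
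The next fact is essentially classical. It is a variant of the comparison of
dichotomies \cite{Blac53} and of the exact $K$-divisibility of weighted $L^1$
couples (see \cite{Amer05,Brud91}).

\begin{lemma}
\label{l:split}
Let $f_1$ and $f_2$ be in $\mathcal C$ and, for $i$ in a finite set $I$, let
$m_i=c_i\min\{\tau_i,\cdot\}$, where $c_i\geq0$ and $\tau_i>0$. Suppose that
$\sum_im_i\leq f_1+f_2$. Then there exists $\theta\in[0,1]^I$ such that
$\sum_i\theta_im_i\leq f_1$ and $\sum_i(1-\theta_i)m_i\leq f_2$.
\end{lemma}
\begin{proof}
Otherwise, by compactness, finitely many of these pointwise inequalities are
incompatible on $[0,1]^I$. Separation then provides finitely supported
nonnegative measures $\mu_1$ and $\mu_2$ such that, for every $\theta\in[0,1]^I$,
\[
\sum_ic_i\big(\theta_i\widehat{\mu_1}(\tau_i)
+(1-\theta_i)\widehat{\mu_2}(\tau_i)\big)>\int f_1\,d\mu_1+\int f_2\,d\mu_2.
\]
Write $\min\{\widehat{\mu_1},\widehat{\mu_2}\}=\widehat\mu$. The minimum of the
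left-hand side over $\theta$ is
$\sum_ic_i\widehat\mu(\tau_i)=\int\sum_im_i\,d\mu\leq\int f_1\,d\mu+\int f_2\,d\mu$.
This contradicts \eqref{e:order}.
\end{proof}

\subsection{Discretization of a vector}

The following construction and the estimate (iii) come from the proof of the
strong fundamental lemma of Cwikel, Jawerth, and Milman \cite{Cwik90}. We also
need (i) and (ii), and therefore give the details.

\begin{lemma}
\label{l:net}
Let $x$ be a nonzero vector in a normed couple and let $\delta>1$. Then there
exist pairs $(s_i,t_i)_{1\leq i\leq n}$ in $\RPP^2$ and finitely many nonzero
vectors $u_j$ with sum $x$ such that, with
$S(\lambda)=\sum_j\min\{\rho_0(u_j),\lambda\rho_1(u_j)\}$, the following hold
for every $\lambda>0$.
\begin{enumerate}
\item $\sum_{i=1}^n\min\{s_i,\lambda t_i\}\leq\frac{\delta}{\delta-1}K(\lambda,x)$.
\item $S(\lambda)\leq\frac{(\delta+1)^2}{\delta-1}
\max_{1\leq i\leq n}\min\{s_i,\lambda t_i\}$.
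\item $S(\lambda)\leq\frac{\delta(\delta+1)}{\delta-1}K(\lambda,x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\eta(s)=\min\{\rho_1(x-y)\mid\rho_0(y)\leq s\}$ is continuous and
nonincreasing on $\RP$, and it vanishes exactly when $s\geq\rho_0(x)$. Set
$s_0=0$ and $t_i=\eta(s_i)$. As long as $t_i>0$, let $s_{i+1}$ be the least
$s\geq\delta s_i$ such that $\eta(s)\leq t_i/\delta$. Then $s_1>0$ and $t_1>0$,
and the process stops with $t_{n+1}=0$ for some $n\geq1$. For $0\leq i\leq n$,
\begin{equation}
\label{e:sparse}
s_{i+1}\geq\delta s_i\quad\text{and}\quad t_i\geq\delta t_{i+1},
\quad\text{with at least one equality.}
\end{equation}
Let $y_i$ attain $\eta(s_i)$, so that $y_0=0$ and $y_{n+1}=x$. Set
$u_j=y_{j+1}-y_j$ for $0\leq j\leq n$; those which vanish can be discarded at
the end.

(i): Let $y\in X$, $s=\rho_0(y)$, and $t=\rho_1(x-y)$. For each $i$, either
$s_i\leq s$ or $t_i\leq t$. By \eqref{e:sparse}, the left-hand side is at most
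$\sum_{s_i\leq s}s_i+\lambda\sum_{t_i\leq t}t_i\leq
\frac{\delta}{\delta-1}(s+\lambda t)$.

(ii) and (iii): For $0\leq m\leq n+1$, \eqref{e:sparse} yields
\[
S(\lambda)\leq\sum_{j<m}(s_j+s_{j+1})+\lambda\sum_{m\leq j\leq n}(t_j+t_{j+1})
\leq\frac{\delta+1}{\delta-1}(s_m+\lambda t_m).
\]
Suppose that $m\leq n$, $s_m\leq s$, and $t_{m+1}\leq t$. The equality in
\eqref{e:sparse} gives $t_m\leq\delta t$ or $s_{m+1}\leq\delta s$. Using the
above bound at $m$ or at $m+1$, we get
\[
S(\lambda)\leq\frac{\delta+1}{\delta-1}
\max\{s+\delta\lambda t,\;\delta s+\lambda t\}.
\]
For (ii), let $m\leq n$ be the largest index such that $s_m\leq\lambda t_m$, and
take $s=\lambda t=\max_{1\leq i\leq n}\min\{s_i,\lambda t_i\}$. For (iii), take
$s$ and $t$ as in (i), and let $m\leq n$ be the largest index such that
$s_m\leq s$.
\end{proof}

\section{Main result}
\label{sec:3}

The independence of our estimates from the depth rests on the following packing
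property, in which no constant is lost.

\begin{proposition}
\label{p:pack}
Let $E$ be a formula, let $\ell\in\RP^\Lambda$, and, for $i$ in a finite set, let
$s_i>0$, $t_i>0$, and $w_i\geq0$. Suppose that
$\sum_iw_i\min\{s_i,\lambda t_i\}\leq d_{E,\ell}(\lambda)$ for every $\lambda>0$.
Then there exist vectors $\psi^i\in Z_E(w_i)$ with nonnegative entries such that
\begin{equation}
(\forall e\in\Lambda)\quad\sum_i\psi^i_e[s_i,t_i]_e\leq\ell_e.
\end{equation}
\end{proposition}
\begin{proof}
We argue by induction on $E$. For a leaf, $\psi^i=w_i$, and it suffices to take
$\lambda$ large or small, according as the leaf involves $\rho_0$ or $\rho_1$.
If $E=E_1+E_2$, the hypothesis holds for both $E_1$ and $E_2$, and we
concatenate the resulting vectors. If $E=E_1\ic E_2$, Lemma~\ref{l:split}
provides numbers $\theta_i\in[0,1]$ such that the hypothesis holds for $E_1$ with
the weights $\theta_iw_i$, and for $E_2$ with the weights $(1-\theta_i)w_i$.
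We concatenate again, noting that
$Z_{E_1}(\theta_iw_i)\times Z_{E_2}((1-\theta_i)w_i)\subset Z_E(w_i)$.
\end{proof}

\begin{corollary}
\label{c:low}
Let $x$ be a vector in a couple, and let $(s_i,t_i)$ be finitely many pairs in
$\RPP^2$ such that $\sum_i\min\{s_i,\lambda t_i\}\leq K(\lambda,x)$ for every
$\lambda>0$. Then $\sum_i\omega_E(s_i,t_i)\leq E(x)$ for every formula $E$.
\end{corollary}
\begin{proof}
Let $z\in Z_E(x)$. By \eqref{e:Kd}, Proposition~\ref{p:pack} applies with
$\ell_e=\rho_e(z_e)$ and $w_i=1$. In turn, \eqref{e:value} and superadditivity
yield $\sum_i\omega_E(s_i,t_i)\leq\sum_e\sum_i\varphi_e(\psi^i_e[s_i,t_i]_e)
\leq\sum_e\varphi_e(\rho_e(z_e))$.
\end{proof}

Next, we show that a single finite family of one-dimensional couples represents
a given vector in all formulas at once. Discretizations of this kind have been
used to describe particular interpolation functors in \cite{Jans81,Ovch05}.

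\begin{proposition}
\label{p:main}
Let $x$ be a nonzero vector in a normed couple, and let
$(s_i,t_i)_{1\leq i\leq n}$ be given by Lemma~\ref{l:net} with $\delta=4$. Then
every formula $E$ has the following properties.
\begin{enumerate}
\item For every $z\in Z_E(x)$, there exist $\psi^1,\ldots,\psi^n$ in $Z_E(1)$
such that $\sum_i|\psi^i_e|[s_i,t_i]_e\leq\frac43\rho_e(z_e)$ for every
$e\in\Lambda$.
\item For all $\psi^1,\ldots,\psi^n$ in $Z_E(1)$, there exists $z\in Z_E(x)$
such that $\rho_e(z_e)\leq\frac{25}{3}\max_i|\psi^i_e|[s_i,t_i]_e$ for every
$e\in\Lambda$.
\item $E(3x/25)\leq\sum_{i=1}^n\omega_E(s_i,t_i)\leq E(4x/3)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): In view of Lemma~\ref{l:net}(i) and \eqref{e:Kd}, we can apply
Proposition~\ref{p:pack} with $\ell_e=\frac43\rho_e(z_e)$ and $w_i=1$.

(ii): Set $\ell_e=\frac{25}{3}\max_i|\psi^i_e|[s_i,t_i]_e$. For each $i$, using
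\eqref{e:Kd} in $(\RR,s_i|\cdot|,t_i|\cdot|)$ gives
$d_{E,\ell}(\lambda)\geq\frac{25}{3}\min\{s_i,\lambda t_i\}$. Hence
$S\leq d_{E,\ell}$ by Lemma~\ref{l:net}(ii). Proposition~\ref{p:pack}, applied to
the pairs $(\rho_0(u_j),\rho_1(u_j))$, produces nonnegative vectors
$\chi^j\in Z_E(1)$ such that $\sum_j\chi^j_e\rho_e(u_j)\leq\ell_e$. By
\eqref{e:lin} and the triangle inequality, $z_e=\sum_j\chi^j_eu_j$ has the
required properties.

(iii): The second inequality follows from Lemma~\ref{l:net}(i) and
Corollary~\ref{c:low}. For the first one, (ii) and \eqref{e:value} give
\[
E(3x/25)\leq\sum_e\varphi_e\Big(\max_i|\psi^i_e|[s_i,t_i]_e\Big)
\leq\sum_i\sum_e\varphi_e\big(|\psi^i_e|[s_i,t_i]_e\big),
\]
and we take the infimum over each $\psi^i\in Z_E(1)$.
\end{proof}

This answers the first question in Problem~\ref{prob:1}.

\begin{theorem}
\label{t:1}
Let $E$ and $F$ be formulas such that $\omega_E\leq\omega_F$. Then, in every
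couple $(X,\rho_0,\rho_1)$,
\begin{equation}
(\forall x\in X)\quad E(x)\leq F(12x).
\end{equation}
\end{theorem}
\begin{proof}
In a normed couple, the pairs of Proposition~\ref{p:main} do not depend on the
formula. Thus, for $x\neq0$,
$E(3x/25)\leq\sum_i\omega_E(s_i,t_i)\leq\sum_i\omega_F(s_i,t_i)\leq F(4x/3)$.
Therefore $E\leq F(\frac{100}{9}\,\cdot)$ on every normed couple, and
Lemma~\ref{l:red} applies since $100/9<12$.
\end{proof}

\begin{remark}
\label{r:1}
The dilation cannot be removed. The formulas
$E=(\rho_0+2\rho_1)\ic(2\rho_0+\rho_1)$ and $F=\rho_0+\rho_1+(\rho_0\ic\rho_1)$
share the profile $s+t+\min\{s,t\}$. On $\RR^2$, take
$\rho_0^2=\xi_1^2+4\xi_2^2$, $\rho_1^2=4\xi_1^2+\xi_2^2$, and $x=(1,1)$. Then
$E(x)$ is the minimum over $y$ of
\[
\big(\rho_0(y)+\rho_0(x-y)\big)+\big(\rho_1(y)+\rho_1(x-y)\big)
+\big(\rho_1(y)+\rho_0(x-y)\big),
\]
and each bracket majorizes the corresponding term of $F(x)$. Equality in the
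first one forces $y\in[0,x]$. The third one then equals $\sqrt5$, whereas
$(\rho_0\ic\rho_1)(x)\leq2$. Thus $E(x)>F(x)$.
\end{remark}

\begin{remark}
There is no analogue for three seminorms. On the line,
$\rho_0\ic(\rho_1+\rho_2)\leq(\rho_0\ic\rho_1)+(\rho_0\ic\rho_2)$. For
$\rho_0=|\xi_1+\xi_2|$, $\rho_1=|\xi_1|$, and $\rho_2=|\xi_2|$ on $\RR^2$, the
left-hand side is $\rho_0$ and the right-hand side is $0$.
\end{remark}

\section{Reduction to a sum of infimal convolutions}
\label{sec:4}

Let $p$ and $q$ be in $\left[1,+\infty\right[$. A \emph{Foster formula} is one of
the form \eqref{e:foster} with $g=\rho_0^p$ and $h=\rho_1^q$, where $r\geq0$,
$\alpha_0\geq0$, $\beta_0\geq0$, and the other coefficients are strictly
positive. When $\rho_0$ and $\rho_1$ are norms composed with matrices, this is a
penalty in the format of \cite[Problem~4.1]{Beck14}.

\begin{theorem}
\label{t:2}
Let $E$ be a formula whose leaves are strictly positive multiples of $\rho_0^p$
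and $\rho_1^q$.
\begin{enumerate}
\item There exists a Foster formula $\Phi$ such that
$\Phi\leq E\leq\Phi(300\,\cdot)$ on every couple.
\item Suppose that $p=q=1$. Then there exists a Foster formula $\Phi$ such that
$\omega_\Phi=\omega_E$, $r$ is less than the number of leaves of $E$, and
$\Phi\leq E\leq(3+2\sqrt2)\Phi$ on every couple.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{e:value}, $\omega_E(s,t)=s^pf(t^q/s^p)$, where $f$ is an infimum of
nonnegative affine functions. Hence $f\in\mathcal C$.

(i): For any formulas $E_1$ and $E_2$, since $\max\{|y|,|1-y|\}\geq1/2$,
\begin{equation}
\label{e:half}
\min\{\omega_{E_1},\omega_{E_2}\}(s/2,t/2)\leq\omega_{E_1\ic E_2}(s,t)
\leq\min\{\omega_{E_1},\omega_{E_2}\}(s,t).
\end{equation}
By induction, $f$ therefore lies between two strictly positive multiples of one
of the functions $1$, $\lambda$, $\min\{1,\lambda\}$, and $\max\{1,\lambda\}$.
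Thus, at each end of $\RPP$, one of the monotone functions $f(\lambda)$ and
$f(\lambda)/\lambda$ has a finite nonzero limit. Set $\sigma=25/24$ and extend
$f$ continuously to $0$. Let $\widetilde f$ interpolate $f$ linearly at
$0,\sigma^{-m},\sigma^{-m+1},\ldots,\sigma^m$, and continue it with the slope
$\lim_{\lambda\to+\infty}f(\lambda)/\lambda$. Then $\widetilde f\in\mathcal C$
and $\widetilde f\leq f$. The inequality $f\leq\sigma\widetilde f$ holds on
$[\sigma^{-m},\sigma^m]$ because $f(\sigma\lambda)\leq\sigma f(\lambda)$. For
large $m$ it holds on the two remaining intervals as well, owing to the limits
just found. Since $\widetilde f$ is concave and piecewise affine,
\begin{equation}
\label{e:pl}
\widetilde f(\lambda)=\alpha_0+\beta_0\lambda
+\sum_{k=1}^r\min\{\alpha_k,\beta_k\lambda\},
\end{equation}
with one term per breakpoint. Let $\Psi$ be the Foster formula with these
coefficients. By \eqref{e:half},
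$\omega_\Psi(s,t)\leq s^p\widetilde f(t^q/s^p)\leq\omega_\Psi(2s,2t)$, and hence
$\omega_\Psi\leq\omega_E\leq\omega_{\Psi(2\sigma\,\cdot)}$. Theorem~\ref{t:1}
yields $\Psi(\cdot/12)\leq E\leq\Psi(25\,\cdot)$, and we set $\Phi=\Psi(\cdot/12)$.

(ii): Here $+$ and $\ic$ act on profiles as the sum and the minimum. By
induction, the concave function $f$ has no more affine pieces than $E$ has
leaves. We write $f$ itself as in \eqref{e:pl} and let $\Phi$ be the associated
Foster formula. Then $\omega_\Phi=\omega_E$ and
\[
\Phi(x)=\alpha_0\rho_0(x)+\beta_0\rho_1(x)
+\sum_{k=1}^r\alpha_kK(\beta_k/\alpha_k,x).
\]
By Lemma~\ref{l:red} and homogeneity, it suffices to consider $x\neq0$ in a
normed couple. Choose $R$ so large that $K(R,x)=\rho_0(x)$ and
$RK(1/R,x)=\rho_1(x)$. By \eqref{e:interp}, some minorant
$\lambda\mapsto\sum_i\min\{s_i,\lambda t_i\}$ of $K(\cdot,x)$ agrees with it at
$R$, at $1/R$, and at each $\beta_k/\alpha_k$. In particular,
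$\sum_is_i\geq\rho_0(x)$ and $\sum_it_i\geq\rho_1(x)$. Corollary~\ref{c:low} now
gives $E(x)\geq\sum_i\omega_\Phi(s_i,t_i)\geq\Phi(x)$.

The upper bound is the standard use of the fundamental lemma. Apply
Lemma~\ref{l:net}(iii) with $\delta=1+\sqrt2$, for which the constant is
$\gamma=3+2\sqrt2$. Extreme values of $\lambda$ give
$\sum_j\rho_0(u_j)\leq\gamma\rho_0(x)$ and $\sum_j\rho_1(u_j)\leq\gamma\rho_1(x)$.
Since $E$ is a seminorm, whose value at $u_j$ can only increase when $X$ is
replaced by $\RR u_j$, we obtain
$E(x)\leq\sum_j\omega_\Phi(\rho_0(u_j),\rho_1(u_j))\leq\gamma\Phi(x)$.
\end{proof}

\section{Parallel compositions}
\label{sec:5}

We turn to the last question in Problem~\ref{prob:1}. Let $a_0,\ldots,a_m$, with
$m\geq1$, be linear forms which span the dual of $\RR^n$. They act from $X^n$ to
$X$ through the same coefficients. For functions $g_l\colon X\to[0,+\infty]$
vanishing at $0$, set
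\begin{equation}
\label{e:O}
O(g_1,\ldots,g_m)=a_0\triangleright\Big(\sum_{l=1}^mg_l\circ a_l\Big)\colon
x\mapsto\inf_{\substack{y\in X^n\\a_0(y)=x}}\;\sum_{l=1}^mg_l\big(a_l(y)\big).
\end{equation}
This infimal postcomposition is the counterpart for functions of the parallel
composition of operators \cite[Corollary~2.6]{Beck14}. We assume that the matroid
of $(a_0,\ldots,a_m)$ is connected, i.e., that any two of the forms belong to a
minimal linearly dependent subfamily. This excludes only constant operations,
since the forms outside the component of $a_0$ can be made to vanish at no cost.

We call $O$ \emph{series-parallel} if it can be written with $+$ and $\ic$ in
terms of dilates $g_l(c_l\,\cdot)$, where $c_l\neq0$. An \emph{$O$-formula} and
its profile are defined as before, with $O$ as a third operation.

\begin{theorem}
\label{t:3}
Let $b$ be the number of bounded connected components of the set
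$\{y\in\RR^n\mid a_0(y)=1,\;a_1(y)\cdots a_m(y)\neq0\}$. Then one of the
following holds.
\begin{enumerate}
\item $b=1$ and $O$ is series-parallel. Consequently, Theorems~\ref{t:1}
and~\ref{t:2} extend to $O$-formulas.
\item $b\geq2$ and there exists $c>0$ with the following property. For every
integer $J\geq1$, there are an $O$-formula $E$ whose leaves are nonnegative
multiples of $\rho_0$ and $\rho_1$, a normed couple on $\RR^J$, and $x\in\RR^J$
such that $E(x)\leq c$, whereas $F(x)\geq J$ for every formula $F$ which
satisfies $\omega_F\geq\omega_E$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use three classical facts. The number $b$ is Crapo's beta invariant of the
matroid \cite{Zasl75}. For a connected matroid with at least two elements, this
invariant is strictly positive \cite{Crap67}, and it equals $1$ exactly when the
matroid is the cycle matroid of a series-parallel network \cite{Bryl71}.

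(i): Suppose that $b=1$. If $m=1$, then $a_1$ is a multiple of $a_0$ and the claim
is clear. Let $m\geq2$. Removing edge $0$ from the network leaves a two-terminal
series-parallel network between the ends of that edge \cite{Duff65}. Hence two
edges $i,j\geq1$ are in parallel or in series. In the first case $a_j=\tau a_i$,
and the two corresponding terms of \eqref{e:O} merge into
$(g_i+g_j(\tau\,\cdot))\circ a_i$. In the second case $\{i,j\}$ is a cocircuit, so
some $v\in\RR^n$ is annihilated by all the forms except $a_i$ and $a_j$. After
rescaling these two forms, $a_i(v)=1=-a_j(v)$. Minimizing over the translates
$y+v\otimes u$, for $u\in X$, merges the two terms into
$(g_i\ic g_j)\circ(a_i+a_j)$, and the resulting forms on $\RR^n/\RR v$ represent
the contraction of edge $j$. In both cases we are left with a series-parallel
network with one edge fewer, and we conclude by induction.

(ii): Suppose that $b\geq2$. Some form $a_i$ has opposite signs on two bounded
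components, and therefore at some vertex of the one and some vertex of the
other. By connectedness, after rescaling $a_1,\ldots,a_m$ (which is harmless since
all our arguments will be seminorms), we have $a_0=\sum_{l\in P}a_l$, where
$i\in P\subset\{1,\ldots,m\}$ and $(a_l)_{l\in P}$ is linearly independent. Let
$v$ be the one of the two vertices at which $a_i(v)<0$, and set
\[
\kappa=\sum_{l\in P}|a_l(v)|>a_0(v)=1\quad\text{and}\quad
V=\{l\geq1\mid a_l(v)=0\}.
\]
Since $v$ is a vertex, $\sum_{l\in V}|a_l|$ is a norm on $\ker a_0$. It thus
dominates $D^{-1}\sum_{l\in P}|a_l|$ there, for some $D>0$. Applying this to
$y-v$, we find that every $y\in\RR^n$ with $a_0(y)=1$ satisfies
\begin{equation}
\label{e:gain}
\sum_{l\in P}|a_l(y)|\geq1\quad\text{and}\quad
\sum_{l\in P}|a_l(y)|+D\sum_{l\in V}|a_l(y)|\geq\kappa.
\end{equation}
By independence, there exists $w\in\RR^n$ such that $a_l(w)=|a_l(v)|/\kappa$ for
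every $l\in P$; then $a_0(w)=1$. Set $W=D\sum_{l\in V}|a_l(w)|$ and
$R=\max\{\kappa^2,JW\}$. Define $E_0=\rho_0$ and, for $1\leq k\leq J$,
\[
E_k=O(g_1,\ldots,g_m),\quad\text{where}\quad g_l=
\begin{cases}
E_{k-1},&\text{if }l\in P\smallsetminus V;\\
(1+D)E_{k-1},&\text{if }l\in P\cap V;\\
D\kappa^{k-1}R^{-k}\rho_1,&\text{if }l\in V\smallsetminus P;\\
0,&\text{otherwise.}
\end{cases}
\]
These are seminorms, and we take $E=E_J$. Induction on $k$ gives
\begin{equation}
\label{e:prof}
(\forall j\in\{1,\ldots,J\})\quad\omega_{E_k}(1,R^j)\geq\kappa^{\min\{j,k\}}.
\end{equation}
Indeed, for $j<k$ we use the first inequality in \eqref{e:gain}. For $j\geq k$ we
use the second one, together with $R^{j-k}\geq1$.

Now equip $\RR^J$ with $\rho_0=\max_j|\xi_j|$ and $\rho_1=\max_jR^j|\xi_j|$. Let
$B_k$ be the box defined by $|\xi_j|\leq\kappa^{-\min\{j,k\}}$, and set
$M_k=\sup E_k(B_k)$, so that $M_0=1$. Write a point of $B_k$ as $x'+x''$, where
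$x'$ carries the coordinates $j<k$ and $x''$ the others, and use
$y=w\otimes x'+v\otimes x''$ in \eqref{e:O}. For $l\in P$,
\[
a_l(y)=\frac{|a_l(v)|}{\kappa}(x'\pm\kappa x'')\quad\text{and}\quad
x'\pm\kappa x''\in B_{k-1}.
\]
These vectors vanish for $l\in P\cap V$, so the terms indexed by $P$ add up to at
most $M_{k-1}$. For $l\in V\smallsetminus P$, we have $a_l(y)=a_l(w)x'$ and
$\rho_1(x')\leq(R/\kappa)^{k-1}$, so these terms add up to at most $W/R\leq1/J$.
Hence $M_J\leq2$.

Finally, set $(s_j,t_j)=(\kappa^{-j},\kappa^{-j}R^j)$,
$\overline x=(s_j)_{1\leq j\leq J}\in B_J$, and
$x=\frac{2\kappa}{\kappa-1}\overline x$. Then $E(x)\leq c=4\kappa/(\kappa-1)$.
For every $y\in\RR^J$, inspection of the $j$th coordinate shows that
$s_j\leq2\rho_0(y)$ or $t_j\leq2\rho_1(\overline x-y)$. Since
$s_j=\kappa s_{j+1}$ and $t_{j+1}\geq\kappa t_j$, summing geometric series gives
$\sum_j\min\{s_j,\lambda t_j\}\leq K(\lambda,x)$. If $F$ is a formula such that
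$\omega_F\geq\omega_E$, Corollary~\ref{c:low} and \eqref{e:prof} yield
$F(x)\geq\sum_j\omega_E(s_j,t_j)\geq J$.
\end{proof}

\begin{remark}
In case (ii), a formula $F$ such that $E\leq F\leq E(C\,\cdot)$ on all couples
exists only if $C\geq J/c$. Moreover, $\omega_E(1,\cdot)$ is the value of a
parametric linear program. It thus has the form \eqref{e:pl}, and some Foster
formula has the same profile as $E$. Hence neither Theorem~\ref{t:1} nor
Theorem~\ref{t:2} holds for $O$-formulas, whatever the constants. Two examples
with $b=2$ are $\inf_y(g_1(y)+g_2(x-y)+g_3(2x-y))$ and the Wheatstone bridge
\[
\inf_{y,y'}\big(g_1(y)+g_2(x-y)+g_3(y')+g_4(x-y')+g_5(y-y')\big).
\]
The change of sign exploited in the proof is the phenomenon by which Duffin
\cite{Duff65} separated series-parallel networks from the others.
\end{remark}

\section{Applications}
\label{sec:6}

\subsection{Total variation}

Consider $\sqrt N\times\sqrt N$ images, and let
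$\rho_0=\|D^{(1)}\cdot\|_{1,2}$ and $\rho_1=\|D^{(2)}\cdot\|_{1,2}$ be the
first- and second-order total variations of \cite[Section~5.2]{Beck14}.

\begin{corollary}
Let $r=1+\lfloor\frac12\log_2(50N)\rfloor$ and let $E$ be a formula whose leaves
are strictly positive multiples of $\rho_0$ and $\rho_1$. Then there exist
nonnegative numbers $c_0,\ldots,c_{r-1}$ such that
\begin{equation}
\Phi=\sum_{k=0}^{r-1}c_k\Big(\rho_0\ic\frac{2^k}{5}\rho_1\Big)
\quad\text{satisfies}\quad\Phi\leq E\leq12\,\Phi\quad\text{on }\RR^N.
\end{equation}
\end{corollary}
\begin{proof}
In the notation of \cite{Beck14}, $\widetilde D_\leftrightarrow$ and
$\widetilde D_\updownarrow$ have norm at most $2$ on $\ell^1$, whence
$\rho_1\leq(2+\sqrt2)\sqrt2\,\rho_0\leq5\rho_0$. Each nonzero entry of
$D_\leftrightarrow x$ is a partial row sum of
$\widetilde D_\leftrightarrow D_\leftrightarrow x$, and similarly for columns,
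whence $\rho_0\leq\sqrt{2N}\rho_1$. Thus $K(\lambda,\cdot)=\lambda\rho_1$ for
$\lambda\leq1/5$ and $K(\lambda,\cdot)=\rho_0$ for $\lambda\geq\sqrt{2N}$. Every
term of the Foster formula of Theorem~\ref{t:2}(ii) is therefore a multiple of
some $K(\lambda,\cdot)$ with $1/5\leq\lambda\leq\sqrt{2N}$. Rounding $\lambda$
down to a number $2^k/5$ loses a factor of at most $2$, and $2(3+2\sqrt2)<12$.
\end{proof}

For the $512\times512$ images of \cite{Beck14}, twelve fixed infimal convolutions
thus suffice. The statement compares the values of the penalties; it makes no
claim about the distance between restored images.

\subsection{Geometric means of norms}

Let $(X,\rho_0,\rho_1)$ be a normed couple, let $p\in\left[1,+\infty\right[$, and
denote the dual of a norm $\rho$ by $\rho^\circ$. Set $A_0=\rho_0$, $H_0=\rho_1$,
and
\begin{equation}
\label{e:AH}
A_{k+1}=\bigg(\frac{A_k^p+H_k^p}{2}\bigg)^{1/p},\qquad
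H_{k+1}^\circ=\bigg(\frac{(A_k^\circ)^p+(H_k^\circ)^p}{2}\bigg)^{1/p}.
\end{equation}
Since power means majorize the geometric mean,
$|\langle x,u\rangle|\leq A_{k+1}(x)H^\circ_{k+1}(u)$, i.e.,
$H_{k+1}\leq A_{k+1}$. Hence, from $k=1$ on, $A_k$ decreases and $H_k$ increases,
and by \eqref{e:AH} they have a common limit $G_p$. For $p=2$ this is Asplund's
averaging \cite{Aspl67}; see also \cite{Atte01}. Milman and Rotem \cite{Milm17}
use this iteration to define geometric means of convex bodies. Its depth is
unbounded, so estimates which deteriorate with the depth say nothing about
$G_p$. Ours show that $G_p$ is equivalent to the Lions--Peetre norm of parameters
$(1/2,2)$.

\begin{theorem}
\label{t:4}
In every normed couple and for every $p\in\left[1,+\infty\right[$, we have
$I/12\leq G_p\leq12\,I$, where
\begin{equation}
I(x)^2=\frac1\pi\int_0^{+\infty}\big(\rho_0^2\ic(\lambda\rho_1^2)\big)(x)\,
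\frac{d\lambda}{\lambda^{3/2}}.
\end{equation}
\end{theorem}
\begin{proof}
Let $x\neq0$, let $(s_i,t_i)_{1\leq i\leq n}$ be as in Proposition~\ref{p:main},
and set $\Sigma=(\sum_is_it_i)^{1/2}$. The profile of
$\rho_0^2\ic(\lambda\rho_1^2)$ is $\lambda s^2t^2/(s^2+\lambda t^2)$, whose
integral against $\pi^{-1}\lambda^{-3/2}d\lambda$ is $st$. Integrating
Proposition~\ref{p:main}(iii) thus gives
$\frac{3}{25}I(x)\leq\Sigma\leq\frac43I(x)$. It remains to prove the same
inequalities for $G_p(x)$.

With $1/p+1/p'=1$, we have
$H_{k+1}(x)=2^{1/p}\min_y\|(A_k(y),H_k(x-y))\|_{p'}$. Fix $k$ and unfold the
recursion. This produces a formula $E$, of which only the tree and the seminorms
at the leaves matter, and a nondecreasing positively homogeneous function
$\Theta$ on $\RP^\Lambda$, such that
\[
A_k(x)=\inf_{z\in Z_E(x)}\Theta\big((\rho_e(z_e))_{e\in\Lambda}\big)
\]
for every vector of every normed couple. Consider $\RR^n$ with the norms
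$\rho_0'=(\sum_is_i^2\xi_i^2)^{1/2}$ and $\rho_1'=(\sum_it_i^2\xi_i^2)^{1/2}$, let
$x'=(1,\ldots,1)$, and use primes for the objects attached to this couple. An
element $z'\in Z_E(x')$ is precisely an $n$-tuple of elements
$\psi^i\in Z_E(1)$, and $\rho'_e(z'_e)$ lies between the maximum and the sum of
the numbers $|\psi^i_e|[s_i,t_i]_e$. Proposition~\ref{p:main}(i)--(ii) therefore
yields $\frac{3}{25}A_k(x)\leq A'_k(x')\leq\frac43A_k(x)$ and, in the limit,
\[
\tfrac{3}{25}G_p(x)\leq G'_p(x')\leq\tfrac43G_p(x).
\]
The norms $\rho'_0$ and $\rho'_1$ are dual to each other for the scalar product
$\sum_is_it_i\xi_i\zeta_i$, whose norm we denote by $\|\cdot\|$. By \eqref{e:AH},
so are $A'_k$ and $H'_k$. For $k\geq1$ we get
$\|\cdot\|^2\leq A_k'H_k'\leq(A_k')^2$ and then, by duality,
$H'_k\leq\|\cdot\|\leq A'_k$. Hence $G'_p(x')=\|x'\|=\Sigma$.
\end{proof}

For instance, the mean $G_p$ of the $\ell^1$ and $\ell^2$ norms on $\RR^N$ is
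equivalent, uniformly in $N$ and $p$, to the Lorentz norm $\ell^{4/3,2}$
\cite[Section~5.3]{Berg76}. It is not uniformly equivalent to the $\ell^{4/3}$
norm given by complex interpolation: at $(j^{-3/4})_{1\leq j\leq N}$, their ratio
is of order $(\log N)^{1/4}$.

\end{document}
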